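# A Tight Quadratic Lower Bound for Spectrum-Preserving Token Merging with Deterministic Row-Local or Continuous Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast token reduction methods score every token and use the ranking to decide which tokens to remove. PiToMe was proposed as a way to obtain the spectral guarantees of iterative clustering from one such ranking. We determine how far this approach can go for deterministic rules that remove the $k$ lowest-scoring of $N$ tokens and merge each into its most similar remaining token. The score may be *row-local*, meaning any function of a token's index and its row of cosine similarities, or it may be any *continuous* function of all token features.

Suppose that the best merging has spectral distance at most $\varepsilon$. For $800\le k\le 0.98N$ and feature dimension at least $N$, the best guarantee in either class is $\Theta(\min\{k^2\varepsilon,\,k/N\})$. Thus, at a fixed retention ratio in this range, every such rule has constant spectral distance on some input whose optimum is $O(N^{-2})$. The lower bound comes from a fixed-point argument, and a nearest-predecessor score attains it. We also show that PiToMe's alternating split has no finite approximation ratio with any row-local energy, for even $k>20$ and $N\ge4k$.

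## 1 Introduction

The cost of a Transformer layer grows quadratically with the number of tokens. Token merging lowers this cost by replacing groups of similar tokens with their averages. Since merging runs inside every layer, practical methods avoid iterative clustering. They compute one score per token, sort, and match [1, 2, 4].

Tran et al. [1] measure the quality of a merging by the *spectral distance* between the token graph and its coarsening. Their method, PiToMe, ranks tokens by an energy computed from one row of the similarity matrix. Their main theorem states that the spectral distance tends to zero when the tokens form tight, separated classes. It gives no rate and makes no comparison with the best merging of a general input.

A natural improvement would be a better energy, designed or learned, whose spectral distance is always close to optimal. There is no computational obstacle to a constant factor. The spectral distance of a cosine graph is a weighted $k$-means cost (Lemma 1), and deterministic iterative algorithms approximate such costs within a constant [9].

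We show that the scoring step itself is an obstacle. Our contributions are:

- **A lower bound for two general classes of scores.** Every deterministic row-local or continuous score, followed by removal of the $k$ lowest tokens and nearest-token merging, loses a factor $\Omega(k^2)$ on some input. This assumes $800\le k\le0.98N$ and dimension at least $N$. Choosing the best of $q$ rules from one class still loses $\Omega(k^2/q^5)$ when $k\ge800q^2$ (Theorem 1).
- **A matching rule.** One score that is both row-local and continuous loses at most $256k^2$ on every input (Theorem 2).
- **An obstruction to the alternating split.** PiToMe removes tokens at alternating ranks. For even $k>20$ and $N\ge4k$, no row-local energy makes this split lossless on all inputs that can be merged without loss (Theorem 3).

## 2 Related Work

**Token Merging.** ToMe [2] introduced bipartite soft matching. PiToMe [1] and StructSAM [3] state spectral convergence results under clustering assumptions. Recent negative results concern particular scores. Yang [12] studies the sensitivity of pairwise scores to perturbations. Mirzanejad [13] shows that ranking attention positions by their exact deletion loss has an unbounded approximation gap. Our bounds quantify over all scores in a class. The score in Theorem 2 adapts the distance to the nearest higher-priority point, used in density-peak clustering [5] and, through a triangular mask, in CrossGET [4].

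**Graph Coarsening and Clustering.** The spectral distance between a graph and its lifted coarsening is due to Jin, Loukas and JaJa [6]. Chen et al. [7], building on [8], relate eigenvalue loss to weighted kernel $k$-means. Lemma 1 is a version of that relation for cosine graphs. Parallel clustering algorithms achieve constant factors in constantly many rounds, with extra centers [10] or with the exact number [11]. They use randomness and several exchanges of information, so they lie outside our classes.

**Local and Topological Lower Bounds.** Limits on deterministic local symmetry breaking go back to Linial [14], and topological arguments give impossibility results for distributed agreement [15]. The cost of continuity has been studied for moving $k$-centers [16]. These works informed our approach, but we use none of their theorems. Our fixed-point step is the standard existence argument for variational inequalities [17].

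## 3 Methodology

### 3.1 Token Merging Formulation

An *input* consists of unit vectors $v_1,\dots,v_N\in\mathbb R^h$, not all equal. As in [1], its graph has weights
$$W_{ij}=1-\langle v_i,v_j\rangle=\tfrac12\|v_i-v_j\|^2 .$$
The degrees $d_i=\sum_jW_{ij}$ are positive. We write $W(C,C')=\sum_{i\in C,j\in C'}W_{ij}$ and $\mathrm{vol}(C)=\sum_{i\in C}d_i$.

A merging that removes $k$ tokens, $1\le k<N$, is a partition $\mathcal P$ of $[N]$ into $n=N-k$ nonempty cells. The retention ratio is $r=n/N$.

**Definition 1 (Spectral Distance [1, 6]).** The lifted graph of $\mathcal P$ gives weight $W(C,C')/(|C||C'|)$ to each pair $i\in C$, $j\in C'$, including $i=j$. The spectral distance $\mathrm{SD}(\mathcal P)$ is the $\ell_1$ distance between the sorted normalized Laplacian eigenvalues of the original and lifted graphs. We write $\mathrm{OPT}$ for its minimum over partitions into $n$ cells.

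**Lemma 1 (Trace Formula).** For every input and every partition into $N-k$ cells,
$$\mathrm{SD}(\mathcal P)=\sum_{C\in\mathcal P}\frac{W(C,C)}{\mathrm{vol}(C)}\le\frac{4k}{N}.\tag{1}$$
Moreover, there are Euclidean points, with weights $d_i$, whose weighted $k$-means cost equals $\mathrm{SD}(\mathcal P)$ for every $\mathcal P$.

The proof is in Appendix D.

### 3.2 Score-based Merging

Given real scores, token $i$ *outranks* $j$ if $s_i>s_j$, or if $s_i=s_j$ and $i<j$.

**Definition 2 (Score Rule).** A score rule deterministically computes $s_1,\dots,s_N$ and keeps the $n$ highest-ranked tokens. Every other token $i$ joins the kept token $j$ that minimizes $W_{ij}$, with ties going to the smallest index. The rule is:

- *row-local* if $s_i=F_i(W[i,:])$ for arbitrary real functions $F_1,\dots,F_N$;
- *continuous* if the score vector is a continuous function of $(v_1,\dots,v_N)$.

The rule may depend on $N$ and $k$.

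A row-local score may use positions, thresholds, adaptive margins and hash functions. PiToMe's energy is row-local, although it jumps at the margin. A continuous score may inspect the whole input. This class includes attention networks of any size with continuous activations and positional encodings.

The following rule belongs to both classes.

**Algorithm 1 (Nearest Predecessor).**

1. Set $s_1=2$, and set $s_i=\min_{j<i}W_{ij}/d_i$ for $i>1$.
2. Keep the $n$ highest-ranked tokens.
3. Merge every other token into its most similar kept token.

Like PiToMe, it takes $O(N^2h)$ time and requires no iteration.

### 3.3 Limits of Spectral Preservation

Our main result is proved in Appendix A. The principal case is $q=\ell=1$.

**Theorem 1 (Lower Bound for Score Rules).** Let $q\ge1$, $800q^2\le k\le0.98N$, $h\ge N$ and $0<\ell\le1$. Consider $q$ score rules that are all row-local or all continuous. There is an input with
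$$0<\mathrm{OPT}\le\frac{4\cdot10^5\,q^4\ell^2}{kN}$$
on which each of the $q$ rules has the following properties:

1. Its output satisfies $\mathrm{SD}\ge \ell^2k/(500qN)$.
2. Every partition whose cells each contain exactly one of its kept tokens satisfies $\mathrm{SD}\ge\ell^2/(20N)$.

Intuitively, a rule can be made to spend its budget on one group of tokens while leaving most of another group far from every kept token. For $q=\ell=1$, comparison with (1) shows that its output is within a constant factor of the *worst* partition.

Part 2 shows that a single rule still loses $\Omega(k)$ if the matching step is replaced by an optimal one. Taking $q=2^\beta$ covers rules with $\beta$ random bits. When $k\ge800\cdot4^\beta$, some input forces a ratio of $\Omega(k^2/32^\beta)$ for every seed.

**Theorem 2 (Matching Upper Bound).** On every input and for every $1\le k<N$, Algorithm 1 satisfies $\mathrm{SD}\le256k^2\,\mathrm{OPT}$.

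**Corollary 1 (Optimal Guarantee).** Let $800\le k\le0.98N$, $h\ge N$ and $\varepsilon>0$. For row-local score rules, and also for continuous score rules,
$$\inf_{\text{rules}}\ \sup_{\text{inputs with }\mathrm{OPT}\le\varepsilon}\mathrm{SD}
=\Theta\!\left(\min\left\{k^2\varepsilon,\frac kN\right\}\right),$$
with absolute implied constants.

Both statements are proved in Appendix B. At a fixed retention ratio in $[0.02,1)$, these classes can therefore guarantee vanishing spectral distance exactly when $\varepsilon=o(N^{-2})$.

PiToMe uses its ranking differently. It removes the tokens at ranks $1,3,\dots,2k-1$, which we call the *alternating split*. Appendix C treats this split for every row-local energy.

**Theorem 3 (Failure of the Alternating Split).** Let $k>20$ be even, $N\ge4k$ and $h\ge N$. For any row-local scores, there is an input consisting of $n$ mutually orthogonal classes of identical tokens, so that $\mathrm{OPT}=0$, on which the alternating split gives
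$$\mathrm{SD}\ge\frac{k-20}{28N}.$$
This holds however the removed tokens are assigned to kept tokens.

These $n$ classes satisfy assumptions (A1)–(A3) of [1]: similarities within classes equal one, a margin separates the classes, and the classes can be ordered by size. Consequently, the convergence asserted in [1, Theorem 1(1)] does not hold for a single call of PiToMe that removes $k$ tokens in this range. We make no claim about a variant that recomputes the energies after each individual merge.

## 4 Conclusion

For deterministic row-local or continuous score rules, the best approximation ratio is $\Theta(k^2)$ in the range of Corollary 1. The nearest-predecessor score already attains this order. A better worst-case guarantee therefore requires a different selection mechanism, such as randomization or discontinuous decisions that combine several rows, or a different matching step. Changing only the matching step leaves a factor $\Omega(k)$.

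**Limitations and Future Works.** Our results concern one merging step on worst-case inputs and do not predict accuracy on natural data. The constants are large and have not been optimized. The lower bounds assume $h\ge N$, and Theorem 1(1) uses the tie conventions of Definition 2. We do not determine the optimal dependence on $q$, or the optimal ratio with unrestricted matching.

# Supplement

## A Proof of Theorem 1

### A.1 Sketch of Proof

For each rule, we place two groups of tokens on orthogonal circular arcs. We push high-scoring tokens toward the start of their arc and low-scoring tokens away from it. At an equilibrium, one group has enough high scores to exhaust the budget. In the other group, only tokens at the start of the arc can survive. A continuous score has such an equilibrium by Brouwer's theorem. For a row-local score, we use a continuous upper envelope and then splice together rows from nearby inputs.

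We first give the construction. The theorem then follows directly from Propositions 1–3.

**Groups.** Choose an even integer $M$ such that
$$b:=2qM-k\in[M/96,\ M/48].$$
The permitted values form the interval $[k/(2q-1/96),\,k/(2q-1/48)]$. Its length is at least $k/(384q^2)>2$, so such an $M$ exists. Moreover,
$$M\ge k/(2q),\qquad 2qM\le96k/95\le N.$$
Divide the first $2qM$ indices into consecutive groups $G_1,\dots,G_{2q}$ of size $M$. The remaining tokens are *padding*. Attach rule $t$ to the groups $G_{2t-1}$ and $G_{2t}$.

**Positions.** In each group, call half of the tokens *short* and give them $\kappa_i=1/3$. Call the others *long* and give them $\kappa_i=1$. Define the nonempty compact convex set
$$K=\Big\{y\in[0,1]^{2qM}:\ \sum_{i\in G_g}(1-y_i)=M/8\ \text{ for every }g\Big\}.$$
For $y\in K$, token $i$ has position $x_i=\ell\kappa_iy_i\in[0,\ell]$.

**Weights.** Put $\nu=\ell^2/k^2$ and $\eta=\nu/M\le\ell/k$. A symmetric matrix $W$ with zero diagonal is *admissible for $y$* if distinct tokens in the same group satisfy
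$$W_{ij}=1-(1-\nu)\cos\phi_{ij}\quad\text{for some }\phi_{ij}\ge0\text{ with }\big|\phi_{ij}-|x_i-x_j|\big|\le\eta,\tag{2}$$
and all other off-diagonal entries equal $1$.

**Proposition 1.** Every admissible matrix has entries in $[0,1]$ and is the weight matrix of an input in $\mathbb R^N$. It satisfies $0<\mathrm{OPT}\le4\cdot10^5q^4\ell^2/(kN)$.

**Proposition 2.** There are $y\in K$ and an input with a matrix admissible for $y$ such that the following holds for each rule. Its two groups can be named *winner* and *loser* so that:

- (a) a set of at least $M/24$ winner tokens outranks every loser token $i$ with $y_i>0$;
- (b) for distinct loser tokens, $W_{ij}$ depends only on $|x_i-x_j|$.

**Proposition 3.** On the input of Proposition 2, every rule satisfies both conclusions of Theorem 1.

We use the following estimates, proved in Appendix D.

**Lemma 2.** Suppose that an input has $W_{ij}\le1$ for all $i,j$.

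1. If $D$ is a nonempty subset of a cell, then $\mathrm{SD}\ge W(D,D)/(|D|N)$.
2. If $z$ tokens, each orthogonal to all other tokens, lie in cells of size at least two, then $\mathrm{SD}\ge z/(2N)$.

### A.2 Proof of Proposition 1

Give each group its own plane and place token $i$ at $(\cos x_i,\sin x_i)$ in that plane. Give each padding token its own orthogonal direction. Let $\Gamma_0$ be the resulting Gram matrix. By (2),
$$\Gamma:=\mathbf 1\mathbf 1^\top-W=(1-\nu)\Gamma_0+\nu I+E,$$
where $E$ is symmetric, is supported on the group blocks, and has entries of absolute value at most $\eta$. Thus $\|E\|\le M\eta=\nu$ and $\Gamma\succeq0$. The columns of $\Gamma^{1/2}$ are the required unit vectors.

Since $\phi_{ij}\le1+\eta<\pi/2$, all off-diagonal weights lie in $[\nu,1]$. Hence $\mathrm{OPT}>0$ by (1). Also $d_i\ge N-M\ge N/2$.

Let $u=\lfloor b/(2q)\rfloor$. We have $b/(2q)\ge k/(384q^2)>2$, so $u\ge k/(576q^2)$. Partition each group by dividing $[0,\ell]$ into $u$ equal intervals, and leave the padding tokens as singletons. This gives at most $b+N-2qM=n$ nonempty cells. Refine it arbitrarily to exactly $n$ cells.

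Every weight within a cell is at most
$$\omega:=\nu+\tfrac12(\ell/u+\eta)^2\le\Big(1+\frac{577^2}{2}\Big)\frac{q^4\ell^2}{k^2}\le\frac{1.7\cdot10^5q^4\ell^2}{k^2}.$$
A cell $C$ inside a group contributes at most $2|C|\omega/N$ to (1). Therefore
$$\mathrm{OPT}\le\frac{2\omega}{N}\cdot\frac{96k}{95}\le\frac{4\cdot10^5q^4\ell^2}{kN}.\qquad\square$$

### A.3 Proof of Proposition 2

**Lemma 3 (Equilibrium).** Let $\sigma:K\to\mathbb R^{2qM}$ be continuous. There is $y\in K$ such that each pair $G_{2t-1},G_{2t}$ can be named winner and loser with the following property. Under the scores $\sigma(y)$, every winner token with $y_i<1$ outranks every loser token with $y_j>0$.

*Proof.* Let $\Pi_K$ be Euclidean projection onto $K$. By Brouwer's theorem, the continuous map $y\mapsto\Pi_K(y-\sigma(y))$ has a fixed point $y$. The optimality condition for projection gives
$$\langle\sigma(y),y'-y\rangle\ge0\quad\text{for all }y'\in K.$$
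If $i$ and $j$ lie in one group with $y_i<1$ and $y_j>0$, then $\sigma_i(y)\ge\sigma_j(y)$. For $i\ne j$, this follows by slightly increasing $y_i$ and decreasing $y_j$ by the same amount. For $i=j$ it is trivial.

Set $\theta_g=\min\{\sigma_i(y):i\in G_g,\ y_i<1\}$. In $G_g$, tokens with $y_i<1$ score at least $\theta_g$, and tokens with $y_j>0$ score at most $\theta_g$. In each pair, let the group with larger $\theta_g$ be the winner. If the values are equal, choose the group with smaller indices. $\square$

By the definition of $K$, every group has at least $M/8$ tokens with $y_i<1$.

***Case 1: continuous rules.*** For $y\in K$, take $\phi_{ij}=|x_i-x_j|$ and use the columns of $\Gamma^{1/2}$ as the input. They depend continuously on $y$. Let $\sigma_i(y)$ be the score of token $i$ under the rule attached to its group. Lemma 3 gives (a), and (b) holds by construction.

***Case 2: row-local rules.*** Define $W(y)$ by taking $\phi_{ij}$ to be $|x_i-x_j|$ rounded to the nearest multiple of $\eta$, with ties rounded upward. Let $s_i(y)$ be the score of token $i$ on $W(y)$ under the rule attached to its group.

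*Step 1: a continuous envelope.* Only finitely many matrices $W(y)$ occur. Each $s_i$ thus takes finitely many values, and all satisfy $|s_i|\le B$ for some $B>0$. Put $\rho=\eta/20$ and define
$$\sigma_i(y)=\sup_{y'\in K}\Big(s_i(y')-\frac{2B}{\rho}\|y-y'\|_\infty\Big).$$
This function is Lipschitz. Terms with $\|y-y'\|_\infty>\rho$ are less than $-B\le s_i(y)$, so
$$s_i(y)\le\sigma_i(y)\le\max_{y'\in K,\ \|y'-y\|_\infty\le\rho}s_i(y').\tag{3}$$
Apply Lemma 3 to $\sigma$ and fix the resulting $y$. By (3), each grouped token $i$ has a *witness* $y^i\in K$ with
$$\|y^i-y\|_\infty\le\rho,\qquad s_i(y^i)\ge\sigma_i(y).$$

*Step 2: compatible witnesses.* In each winner group, classify the tokens with $y_i<1$ according to whether the fractional part of $x_i/\eta$ lies in $[0,1/3)$, $[1/3,2/3)$ or $[2/3,1)$. Select a largest class. It has at least $M/24$ tokens.

For two selected tokens $i,j$ in one group, $|x_i-x_j|/\eta$ is within $1/3$ of an integer. Replacing $y$ by a witness changes this number by at most $2\rho/\eta=1/10$. Since $1/3+1/10<1/2$, its nearest integer is unchanged. Thus
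$$W(y^i)_{ij}=W(y)_{ij}=W(y^j)_{ij}.\tag{4}$$
For selected tokens in different groups, all three entries equal $1$.

*Step 3: splicing.* Start with $W(y)$. For each selected token $i$, replace row and column $i$ by those of $W(y^i)$. By (4), these replacements agree wherever they overlap, so they define a symmetric matrix $W^*$. Each of its angles differs from $|x_i-x_j|$ by at most $\eta/2+2\rho\le\eta$. Hence $W^*$ is admissible for $y$, and Proposition 1 realizes it as an input.

On $W^*$, a selected token $i$ has exactly its witness row. Its score is therefore $s_i(y^i)\ge\sigma_i(y)$. Entries between groups always equal $1$, so every loser row is unchanged. A loser token $j$ therefore has score $s_j(y)\le\sigma_j(y)$. The ranking in Lemma 3 now gives (a). Property (b) holds because the loser entries are those of $W(y)$. $\square$

### A.4 Proof of Proposition 3

Fix a rule, and let $z$ be the number of padding tokens that it removes. It keeps exactly
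$$n-(N-2qM-z)=b+z$$
grouped tokens.

***Case 1: $z>M/48$.*** For any assignment of removed tokens to kept tokens, Lemma 2(2) gives
$$\mathrm{SD}\ge\frac z{2N}\ge\max\Big\{\frac{k}{192qN},\frac1{2N}\Big\}.$$
This implies both conclusions.

***Case 2: $z\le M/48$.*** Now $b+z\le M/24$. Let $D$ be the set of tokens with $y_i>0$ in this rule's loser group. If a token of $D$ were kept, then the at least $M/24$ tokens in Proposition 2(a) would also be kept. This would exceed $b+z$. Hence all of $D$ is removed.

All tokens of $D$ join the same kept token. To see this, first suppose that the loser group contains kept tokens. These all have position zero. By Proposition 2(b), a token of $D$ has the same weight to each of them, and this weight is less than $1$. Its weight to every token outside the group is $1$. It therefore joins the kept loser token of smallest index. If the loser group contains no kept token, all relevant weights equal $1$, and every token of $D$ joins the kept token of smallest index overall.

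Since $\sum(1-y_i)=M/8$ in this group, at most $M/8$ tokens have $y_i=0$, and at most $3M/8$ have $y_i<2/3$. Consequently, $D$ contains:

- at least $3M/8$ short tokens, all with $x_i\le\ell/3$;
- at least $M/8$ long tokens with $x_i\ge2\ell/3$.

Between these two sets, $\phi_{ij}\ge\ell/3-\eta\ge0.33\ell$. Thus $W_{ij}\ge1-\cos(0.33\ell)\ge\ell^2/20$. Lemma 2(1), with $|D|\le M$, gives
$$\mathrm{SD}\ge\frac{2(3M/8)(M/8)\ell^2}{20MN}=\frac{3M\ell^2}{640N}\ge\frac{\ell^2k}{500qN}.$$

For the second conclusion, take $i\in D$ with $x_i\ge2\ell/3$. In any partition with one kept token per cell, let $c$ be the kept token in the cell of $i$. Either $c$ is outside the loser group or $x_c=0$. In both cases $W_{ic}\ge\ell^2/20$. Lemma 2(1), applied to $\{i,c\}$, gives $\mathrm{SD}\ge\ell^2/(20N)$. $\square$

## B Proofs of Theorem 2 and Corollary 1

### B.1 Proof of Theorem 2

If $\mathrm{OPT}>1/(64kN)$, then (1) gives $\mathrm{SD}\le4k/N\le256k^2\mathrm{OPT}$. Assume from now on that $\mathrm{OPT}\le1/(64kN)$.

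The function $\sqrt{W_{ij}}$ satisfies the triangle inequality. Together with Minkowski's inequality, this gives
$$W_{ij}\le2W_{il}+2W_{jl},\qquad\sqrt{d_j}\le\sqrt{d_i}+\sqrt{NW_{ij}}.\tag{5}$$

**The removed scores are small.** Fix an optimal partition. For $i$ in a cell $C$, let
$$c_i=\frac{\sum_{j\in C}W_{ij}}{\mathrm{vol}(C)},\qquad\bar d=\frac{\mathrm{vol}(C)}{|C|}.$$
By (1), $\sum_ic_i=\mathrm{OPT}$, so $c_i\le1/(4N)$. The second inequality in (5) implies $d_j\le2d_i+2NW_{ij}$. Averaging over $j\in C$ gives $\bar d\le2d_i+2Nc_i\bar d$, and hence $\bar d\le4d_i$.

Suppose that $i$ is not the smallest index in $C$, and let $j$ be the preceding index in $C$. Averaging the first inequality in (5) over $l\in C$ gives
$$s_i\le\frac{W_{ij}}{d_i}\le\frac{2\bar d\,(c_i+c_j)}{d_i}\le8(c_i+c_j).$$
There are exactly $k$ such indices $i$, and each $c_l$ occurs at most twice in these bounds. The algorithm removes the $k$ smallest scores, so
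$$\sum_{i\text{ removed}}s_i\le A:=16\,\mathrm{OPT}\le\frac1{4kN}.$$

**Every removed token is close to a kept token.** Token $1$ is kept, since $s_i\le1$ for $i>1$. Starting from a removed token $i=i_0$, follow nearest predecessors until reaching a kept token $i_m$. The indices decrease, so $m\le k$. By Cauchy–Schwarz,
$$\sum_{t<m}\sqrt{s_{i_t}}\le\sqrt{kA}.$$
Since $W_{i_ti_{t+1}}=s_{i_t}d_{i_t}$, inequality (5) gives $\sqrt{d_{i_{t+1}}}\le\sqrt{d_{i_t}}\,(1+\sqrt{Ns_{i_t}})$. Therefore
$$\sqrt{d_{i_t}}\le e^{\sqrt{NkA}}\sqrt{d_i}\le e^{1/2}\sqrt{d_i}.$$
The triangle inequality along the path now gives $W_{ii_m}\le e\,kA\,d_i\le3kA\,d_i$. The same bound holds for the kept token that $i$ joins.

**The resulting cells have small cost.** Let $C$ be an output cell with kept token $c$. By (6) in Appendix D,
$$W(C,C)\le2|C|\sum_{i\in C}W_{ic}\le6kA\,|C|\,\mathrm{vol}(C).$$
The nonsingleton cells contain at most $2k$ tokens in total. Thus $\mathrm{SD}\le12k^2A=192k^2\mathrm{OPT}$. $\square$

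### B.2 Proof of Corollary 1

Theorem 2 and (1) give the upper bound $\min\{256k^2\varepsilon,\,4k/N\}$. For the lower bound, apply Theorem 1 with $q=1$ and $\ell^2=\min\{1,\ \varepsilon kN/(4\cdot10^5)\}$. The resulting input has $\mathrm{OPT}\le\varepsilon$ and
$$\mathrm{SD}\ge\min\Big\{\frac{k^2\varepsilon}{2\cdot10^8},\ \frac{k}{500N}\Big\}.\qquad\square$$

## C Proof of Theorem 3

Call a token *isolated* if it is orthogonal to all other tokens. An isolated token has a fixed row and hence a fixed score. Rank all indices by these scores. Divide the last $3k/2+3$ into sets $X_1,X_2,X_3$ of size $k/2+1$. Let $R$ contain the other indices. Then $|R|\ge2k$.

For each pair $\{a,a'\}\subset\{1,2,3\}$, form an input in which $X_a$ and $X_{a'}$ are orthogonal classes of identical tokens, and every other token is isolated. It has exactly $N-k$ classes, so $\mathrm{OPT}=0$. Call the $k+2$ tokens in $X_a\cup X_{a'}$ *duplicates*. Let $z$ be the largest number of isolated tokens removed on any of these three inputs.

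A token $i\in X_a$ has the same row in both inputs in which it is a duplicate. Define its *slot* to be the number of tokens in $R$ that outrank it in those inputs. Let $U=\{0,\dots,k+z\}$, and let $S_a$ be the set of slots of $X_a$ that lie in $U$. Thus $|S_a|\le k/2+1$.

Fix the input for $\{a,a'\}$. At least $k-z$ duplicates are removed, and at most $z+2$ are kept. The first $2k$ ranks therefore contain at most $k+z$ isolated tokens. All of these belong to $R$, because $|R|\ge2k$ and $R$ outranks the other isolated tokens. In particular, every removed duplicate has its slot in $U$.

List the removed duplicates in rank order. Their slots are nondecreasing. Their ranks are odd, so a kept token lies between any two successive members of the list. If the two have the same slot, this kept token is not in $R$ and must be a duplicate. This can happen at most $z+2$ times. Hence
$$|S_a\cup S_{a'}|\ge k-2z-2.$$

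An element of $U$ that belongs to $j$ of the sets $S_1,S_2,S_3$ belongs to at most $1+j$ of their three pairwise unions. Summing over $U$ gives
$$3(k-2z-2)\le(k+z+1)+3(k/2+1).$$
Thus $z\ge(k-20)/14$. On an input attaining $z$, Lemma 2(2) gives $\mathrm{SD}\ge(k-20)/(28N)$. $\square$

## D Proofs of Technical Results

### D.1 Proof of Lemma 1

Let $T_{ij}=W_{ij}/\sqrt{d_id_j}$ be the normalized adjacency matrix. It has eigenvalue $1$ with unit eigenvector $\psi_i=\sqrt{d_i/\mathrm{vol}([N])}$. The matrix $W$ equals $\mathbf 1\mathbf 1^\top$ minus a Gram matrix, so it has at most one positive eigenvalue. By Sylvester's law of inertia, the same holds for $T$. Hence
$$T=\psi\psi^\top-Z,\qquad Z\succeq0,\qquad Z\psi=0.$$

Define two $N\times n$ matrices with orthonormal columns by
$$Q_{iC}=\mathbf 1[i\in C]\sqrt{d_i/\mathrm{vol}(C)},\qquad Y_{iC}=\mathbf 1[i\in C]/\sqrt{|C|}.$$
In the lifted graph, a token of $C$ has degree $\mathrm{vol}(C)/|C|$. The normalized adjacency matrix of that graph is therefore $Y(Q^\top TQ)Y^\top$. It has the same spectrum as $PTP$, where $P=QQ^\top$. Since $P\psi=\psi$, we have $PTP=\psi\psi^\top-PZP$.

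The matrix $PZP$ has the same eigenvalues as $Z^{1/2}PZ^{1/2}\preceq Z$. Each sorted eigenvalue of $PZP$ is thus at most the corresponding eigenvalue of $Z$. Both $T$ and $PTP$ have top eigenvalue $1$, and their remaining eigenvalues are those of $-Z$ and $-PZP$ on $\psi^\perp$. It follows that
$$\mathrm{SD}=\operatorname{tr}Z-\operatorname{tr}(PZP)=\operatorname{tr}(Q^\top TQ)-\operatorname{tr}T=\sum_C\frac{W(C,C)}{\mathrm{vol}(C)},$$
where we used $\operatorname{tr}T=0$.

Averaging $W_{ij}\le2W_{il}+2W_{jl}$ over $l\in[N]$ gives $W_{ij}\le2(d_i+d_j)/N$. Summing over distinct $i,j\in C$ yields $W(C,C)\le4(|C|-1)\mathrm{vol}(C)/N$. Since $\sum_C(|C|-1)=k$, we obtain $\mathrm{SD}\le4k/N$.

Finally, choose vectors $p_i$ with
$$\langle p_i,p_j\rangle=\frac{Z_{ij}}{\sqrt{d_id_j}}=\frac1{\mathrm{vol}([N])}-\frac{W_{ij}}{d_id_j}.$$
Then $\|p_i-p_j\|^2=2W_{ij}/(d_id_j)$, and
$$\min_\mu\sum_{i\in C}d_i\|p_i-\mu\|^2=\frac{\sum_{i,j\in C}d_id_j\|p_i-p_j\|^2}{2\,\mathrm{vol}(C)}=\frac{W(C,C)}{\mathrm{vol}(C)}.\qquad\square$$

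### D.2 Proof of Lemma 2

For every input and every nonempty set $C$, the variance identity gives
$$\frac{W(C,C)}{|C|}=\min_\mu\sum_{i\in C}\|v_i-\mu\|^2.\tag{6}$$
The right side cannot decrease when $C$ grows. If all weights are at most $1$, then $\mathrm{vol}(C)\le N|C|$. Thus, for $D\subseteq C$,
$$\frac{W(C,C)}{\mathrm{vol}(C)}\ge\frac{W(C,C)}{N|C|}\ge\frac{W(D,D)}{N|D|},$$
which proves the first statement.

If $i\in C$ is orthogonal to all other tokens and $|C|\ge2$, its row contributes at least $(|C|-1)/(N|C|)\ge1/(2N)$ to (1). Summing over these rows proves the second statement. $\square$
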